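\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A short proof of the Tauberian theorem for nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Psi$ be a nonexpansive map from a Banach space to itself. We prove that the normalized iterates $v_n=\Psi^n(0)/n$ converge in norm if and only if the discounted fixed points $v_\lambda$ do, and that the limits then agree. Ziliotto obtained this result under an additional Lipschitz condition on the rescalings of $\Psi$. Our proof takes about a page, derives both implications from one inequality, and does not need that condition. It yields Ziliotto's uniform Tauberian theorem for zero-sum stochastic games with bounded payoffs, under the same assumptions on measurability and on the Shapley equations.
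\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game (Shapley \cite{Sh53}), two opponents jointly control a state variable, and one pays the other at every stage. Averaging the first $n$ payments leads to a value $v_n$, and discounting all payments at rate $\lambda$ leads to a value $v_\lambda$. With finitely many states and actions, these values have a common limit as $n\to\infty$ and $\lambda\to0$ (Bewley and Kohlberg \cite{BK76}). With compact action sets, both may diverge (Vigeral \cite{V13}). A Tauberian theorem asserts that if one of the two families converges, then so does the other.

Lehrer and Sorin \cite{LS92} proved such a theorem for dynamic programming, convergence being uniform in the initial state. For two players, Neyman \cite{N03} showed that $(v_n)$ converges to the limit of $(v_\lambda)$ when the latter family has bounded variation. The general two-player result is due to Ziliotto \cite{Z16}. Following the operator approach of Rosenberg and Sorin \cite{RS01}, he deduced it from his main theorem \cite[Theorem 1.2]{Z16}, which concerns nonexpansive operators satisfying a Lipschitz condition (Assumption~\ref{as1} below).

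The proof in \cite{Z16} first compares the iterates of $\Psi$ with those of a discounted operator, and then treats the two implications separately. One of them requires a continuity estimate for $\lambda\mapsto v_\lambda$. The other cuts the horizon into about $\epsilon^{-3/2}$ blocks of geometrically decreasing length, each with its own discount factor. The same proof is carried over to more general operators in \cite{Z18}. Khlopin \cite{K18} gave a different argument, which also covers games in continuous time. It rests on the dynamic programming principle and on four one-sided estimates.

This paper gives a shorter proof of Ziliotto's theorem. We keep $\lambda$ fixed and bound $\|v_n-v_\lambda\|$ by a weighted sum of the earlier distances $\|v_k-v_\lambda\|$, using only nonexpansiveness and the convexity of the norm. The weights fall short by a logarithm, and this forces the distances to vanish as soon as either family converges. No auxiliary operator, continuity estimate or block decomposition is needed. Assumption~\ref{as1} is not used either, and to our knowledge the theorem had not been stated without it.

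Several ingredients come from earlier work. The first step of Lemma~\ref{key} is Neyman's, who applies it at stage $k$ with the discount factor $1/k$ (see \cite{N03} and \cite[Corollary 1.6]{R19}). Keeping one discount factor over many stages, and using the convergent family to close the estimate, is an idea of \cite{Z16}. Finally, $v_\lambda$ is a rescaled resolvent of the accretive operator $\mathrm{Id}-\Psi$. Our use of convexity was suggested by the way orbits are compared with resolvents in nonlinear semigroup theory (Crandall and Liggett \cite{CL71}, B\'enilan \cite{B72}). None of these results is invoked in the proof.

Section~\ref{sec:op} states and proves the theorem for operators. Section~\ref{sec:games} derives the theorem for stochastic games. Section~\ref{sec:ex} gives an operator that is covered here but violates Assumption~\ref{as1}.

\section{Nonexpansive operators}\label{sec:op}

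Throughout this section, $X$ is a Banach space and $\Psi:X\to X$ satisfies $\|\Psi(f)-\Psi(g)\|\le\|f-g\|$ for all $f,g\in X$. Put $v_0:=0$ and $v_n:=\Psi^n(0)/n$ for $n\ge1$. For $\lambda\in(0,1]$, let $v_\lambda$ be the unique fixed point of the contraction $f\mapsto\lambda\Psi((1-\lambda)\lambda^{-1}f)$. The indices $k$ and $n$ always refer to the first family. Writing $T:=1/\lambda$, we have
\begin{equation}\label{rec}
(k+1)v_{k+1}=\Psi(kv_k)\quad(k\ge0),\qquad\qquad Tv_\lambda=\Psi\big((T-1)v_\lambda\big).
\end{equation}
Let $M:=\|\Psi(0)\|$. Since $\|\Psi(f)\|\le M+\|f\|$, these equations give $\|v_k\|\le M$ and $\|v_\lambda\|\le M$.

\begin{theorem}\label{main}
For every nonexpansive map $\Psi:X\to X$, the following are equivalent:
\begin{enumerate}[(a)]
\item $v_n$ converges in norm as $n\to\infty$;
\item $v_\lambda$ converges in norm as $\lambda\to0$.
\end{enumerate}
In that case the two limits are equal.
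\end{theorem}

Theorem 1.2 of \cite{Z16} is this statement restricted to operators with the following property, which we do \emph{not} impose.

\begin{assumption}\label{as1}
For some constant $C$, the inequality $\|\lambda\Psi(f/\lambda)-\mu\Psi(f/\mu)\|\le C|\lambda-\mu|$ holds for all $f\in X$ and $\lambda,\mu\in(0,1]$.
\end{assumption}

The proof of Theorem~\ref{main} rests on one inequality.

\begin{lemma}\label{key}
Let $\lambda\in(0,1]$, $T:=1/\lambda$ and $d_k:=\|v_k-v_\lambda\|$. For every integer $n$ with $0\le n<T$,
\begin{equation}\label{ineq}
\frac{n}{T-n}\,d_n\le 2M+\sum_{k=0}^{n-1}w_kd_k,
\qquad\text{where}\quad w_k:=\frac{k}{(T-k)(T-k-1)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le k<n$. The number $T-1$ is a convex combination of $T$ and $k$:
\[
T-1=\frac{T-k-1}{T-k}\,T+\frac{1}{T-k}\,k.
\]
By \eqref{rec} and nonexpansiveness, and then by convexity of the norm,
\begin{align*}
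\|(k+1)v_{k+1}-Tv_\lambda\|
&\le\|kv_k-(T-1)v_\lambda\|\\
&\le\frac{T-k-1}{T-k}\,\|kv_k-Tv_\lambda\|+\frac{k}{T-k}\,d_k.
\end{align*}
Divide by $T-k-1>0$. In terms of
\[
a_k:=\frac{\|kv_k-Tv_\lambda\|}{T-k}=\Big\|\frac{k}{T-k}\,(v_k-v_\lambda)-v_\lambda\Big\|,
\]
the result reads $a_{k+1}\le a_k+w_kd_k$. Sum over $k<n$, and use $a_0\le M$ and $a_n\ge\frac{n}{T-n}d_n-M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that one of the two families converges to $v^*$. Let $L\le 2M$ be the upper limit of the distance from the other family to $v^*$. We must show that $L=0$.

Fix $\theta\in(0,1)$ and $\epsilon>0$. Choose a sequence of indices of the other family along which the upper limit $L$ is attained. Complete each index to a pair $(n,\lambda)$, by setting $n:=\lfloor\theta/\lambda\rfloor$ if (a) is assumed and $\lambda:=\theta/n$ if (b) is assumed. Along these pairs,
\[
T\to\infty,\qquad n\le\theta T,\qquad n/T\to\theta,\qquad d_n\to L.
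\]
In particular, the left side of \eqref{ineq} tends to $\frac{\theta}{1-\theta}L$.

Now consider the right side. By the triangle inequality through $v^*$, there is an integer $N$ such that $d_k\le L+\epsilon$ whenever $k\ge N$ and $T\ge N$. The terms with $k<N$ tend to $0$, because $d_k\le2M$ and $w_k\to0$ for fixed $k$. Since $w_k=\int_k^{k+1}k\,(T-x)^{-2}\,dx$, the total weight satisfies
\[
\sum_{k=0}^{n-1}w_k\le\int_0^{\theta T}\frac{x\,dx}{(T-x)^2}=\frac{\theta}{1-\theta}-\ln\frac1{1-\theta}.
\]
Passing to the limit in \eqref{ineq}, and then letting $\epsilon\to0$, we obtain
\[
\frac{\theta}{1-\theta}\,L\le2M+\Big(\frac{\theta}{1-\theta}-\ln\frac1{1-\theta}\Big)L,
\qquad\text{that is,}\qquad L\,\ln\frac1{1-\theta}\le2M.
\]
As $\theta$ can be taken arbitrarily close to $1$, it follows that $L=0$.
\end{proof}

\begin{remark}
The role of Assumption~\ref{as1} can be seen in this notation. Applied with $\mu=1/k$ and $f=(1-\lambda)v_\lambda$, it gives
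\[
kd_k\le\|(k-1)v_{k-1}-k(1-\lambda)v_\lambda\|+C|1-k\lambda|\le(k-1)d_{k-1}+(C+M)|1-k\lambda|.
\]
This is a one-stage counterpart of the comparison made in \cite{Z16}, and it can replace Lemma~\ref{key} when the assumption holds. Indeed, take pairs with $n\lambda\to1$ and $d_n\to L$, sum over $\theta n<k\le n$, and divide by $n$. The limit is $L\le\theta L+(C+M)(1-\theta)^2$, and $\theta\to1$ again gives $L=0$.
\end{remark}

\section{Applications to zero-sum stochastic games}\label{sec:games}

We take the model of \cite[Section 2.2]{Z16}. The state space $K$ and the action sets $I$ and $J$ are Borel subsets of Polish spaces, and $\Delta(\cdot)$ denotes the set of Borel probability measures. The transition $q:K\times I\times J\to\Delta(K)$ is Borel, and the payoff $g:K\times I\times J\to\mathbb R$ is bounded and Borel. At stage $m$ the players, who know the past play and the current state $s_m$, simultaneously select $i_m\in I$ and $j_m\in J$. Player~2 pays $g_m:=g(s_m,i_m,j_m)$ to Player~1, and the next state has law $q(s_m,i_m,j_m)$. The payoff of the $n$-stage game is the expectation of $n^{-1}\sum_{m=1}^ng_m$. That of the $\lambda$-discounted game is the expectation of $\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m$.

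Let $X$ be the Banach space of bounded Borel functions on $K$, with the supremum norm. The Shapley operator is given, for $f\in X$ and $s\in K$, by
\[
\Psi(f)(s):=\sup_{x\in\Delta(I)}\ \inf_{y\in\Delta(J)}\int_{I\times J}\Big(g(s,i,j)+\int_Kf\,dq(s,i,j)\Big)\,dx(i)\,dy(j).
\]

\begin{assumption}\label{as2}
All the $n$-stage and $\lambda$-discounted games have values. As functions of the initial state, these values $v_n$ and $v_\lambda$ are Borel and satisfy the Shapley equations \eqref{rec}, with $v_0=0$.
\end{assumption}

\begin{assumption}\label{as3}
The operator $\Psi$ maps $X$ into $X$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 2.2]{Z16}}]
Under Assumptions~\ref{as2} and~\ref{as3}, $v_n$ converges uniformly on $K$ as $n\to\infty$ if and only if $v_\lambda$ converges uniformly on $K$ as $\lambda\to0$. In that case the two limits are equal.
\end{theorem}

\begin{proof}
Replacing $f$ by $f'$ changes each integral in the definition of $\Psi$ by at most $\|f-f'\|$. Hence $\Psi$ is a nonexpansive map from $X$ to itself. The values are bounded, so they belong to $X$. Equations \eqref{rec} have unique solutions in $X$, so the values are the two families of Section~\ref{sec:op}. Theorem~\ref{main} now applies.
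\end{proof}

\section{An example}\label{sec:ex}

Assumption~\ref{as1} can fail for risk-sensitive evaluations. Let $X$ be the space of bounded functions on $\{1,2,\dots\}$, with the supremum norm. Given $g\in X$ and a Markov chain $(s_m)_{m\ge1}$ with transition matrix $q$, set
\[
\Psi(f)(s):=g(s)+\ln\sum_{l\ge1}q(s,l)\,e^{f(l)}.
\]
This operator is order preserving and commutes with the addition of constants, so it is nonexpansive and Theorem~\ref{main} applies to it. Here $v_n(s)=n^{-1}\ln\mathbb E_s\exp\big(\sum_{m=1}^ng(s_m)\big)$.

Take $g=0$ and $q(s,l)=2^{-l}$. Let $f$ be equal to $t>0$ at the state $l$ and to $0$ elsewhere. Then
\[
\lambda\Psi(f/\lambda)(s)=\lambda\ln\big(1-2^{-l}+2^{-l}e^{t/\lambda}\big)\longrightarrow t\qquad(\lambda\to0).
\]
Assumption~\ref{as1} with $\mu=1$ would therefore imply $t-\ln(1-2^{-l}+2^{-l}e^t)\le C$. Letting $l\to\infty$ would give $t\le C$ for every $t>0$, which is impossible.

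\end{document}
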